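# Dequantizing High-Precision Inference for Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rattew et al. (2026) showed that a quantum computer can sample the predicted class of a residual convolutional network at a cost polylogarithmic in both the input dimension $N$ and the inverse error $1/\epsilon$. Their networks contain layer normalizations and a dense full-rank layer, neither of which can be evaluated classically at that cost. We show that the class can nevertheless be *sampled* classically. With sample-and-query access, a network with $k$ residual blocks and $C$ classes takes expected time $C\rho^{2k}\,\mathrm{poly}(k,\log(C/\epsilon))$, where $\rho\approx19.56$. For fixed $k$ and $C$, this removes the exponential, quartic and quadratic speedups of the three data-access regimes at every precision. The factors $C$ and $\rho^{2k}$ are each necessary. If the time bound must hold on every run, the classical complexity is instead $\tilde\Theta(\rho^{2k}/\epsilon)$, so an unconditional exponential quantum advantage survives under a hard deadline.

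## 1 Introduction

Many quantum machine learning algorithms have been dequantized by giving a classical algorithm sampling access comparable to QRAM (Tang, 2019; Chia et al., 2022). These simulations typically pay polynomially for the Frobenius norm of the matrices involved and for the precision. A quantum algorithm that avoids both costs is therefore a good candidate for an exponential speedup.

Rattew et al. (2026) give such an algorithm for residual networks. Its last layer applies an arbitrary dense contraction to the element-wise square of a vector, and they argue that this layer is beyond existing dequantization techniques. The precision is a second obstacle: each normalization constant is a mean over the whole input, and estimating a mean to error $\epsilon$ takes order $1/\epsilon^2$ samples. We ask whether a classical sampler needs these quantities at all. *Can it reproduce the output to error $\epsilon$ at polylogarithmic cost, without learning the hidden layers to anything like that accuracy?*

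**Main Contributions.** The answer is yes in expectation and no in the worst case.

- In Section 2, we give a classical counterpart of the matrix-vector-squared product, with no dependence on rank, sparsity or Frobenius norm.
- In Section 3, we run the residual blocks with rough, complex normalization constants whose errors cancel on average. We then convert rough estimates of a class weight into an accurate coin.
- In Section 4, we prove the end-to-end bounds.
  - **Expected time:** $\tilde O(C\rho^{2k})$ suffices, and each factor is necessary (Theorems 1, 3 and 4).
  - **Worst-case time:** $\tilde O(\rho^{2k}/\epsilon)$ suffices for any number of classes. This is optimal even without the dense layer (Theorems 2 and 3).

We use the architecture of Rattew et al., with real weights.

**Definition 1 (The Network).** The input $X$ is a unit-norm square image with $N$ pixels and four channels: red, green, blue and an all-zero channel. Let $x_0=\frac12(X,X,X,X)\in\mathbb R^{16N}$. Let $K_1,\dots,K_k$ be $3\times3$ convolutions on 16 channels and $W$ an arbitrary matrix, all of spectral norm at most 1. With $f(t)=\operatorname{erf}(4t/5)$ and $\tau=0.51$, put

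$$R_\ell(x)=x+f(K_\ell x),\qquad x_\ell=\frac{R_\ell(x_{\ell-1})}{\|R_\ell(x_{\ell-1})\|},\qquad V(x)=\tau x+(1-\tau)Wx^2 .$$

Let $\Pi_1,\dots,\Pi_C$ project onto equal consecutive blocks of coordinates, listed channel by channel. With $v=V(x_k)$, the output distribution is $y_c=\|\Pi_cv\|^2/\|v\|^2$.

**Definition 2 (Classical Sampling-Based Classification).** Given $0<\epsilon\le1$, return a class drawn from a distribution $\hat y$ with $\|\hat y-y\|_2\le\epsilon$. The kernels are given explicitly. In one *access*, an algorithm may:

- read an entry of $x_0$ or $W$, or the norm of a column $w_j$ of $W$;
- draw $i$ with probability $(x_0)_i^2$;
- for a chosen nonzero column $j$, draw $i$ with probability $W_{ij}^2/\|w_j\|^2$.

This is the task of Rattew et al., and the data structures behind their QRAM support these accesses classically. Our upper bounds hold for the stronger $\ell_1$ error. Arithmetic on indices and complex numbers, including $f$ and square roots, has unit cost.

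**Comparison to Prior Work.** Known dequantizations use low rank (Chia et al., 2022; Bakshi and Tang, 2024) or sparsity (Gharibian and Le Gall, 2022). For dense linear systems, a nearly quartic dependence on the Frobenius norm is unavoidable (Chakrabarti et al., 2026). To our knowledge, no dimension-independent classical algorithm was known for Definition 1.

| Algorithm | Time | Guarantee |
|---|---|---|
| Exact forward pass | $O(kN+N^2)$ | every run |
| Rattew et al. (quantum, fixed $k$) | $O(\log^{2k+1}(N/\epsilon)\log^2N)$ | every run |
| Theorem 1 (classical) | $C\rho^{2k}\,\mathrm{poly}(k,\log(C/\epsilon))$ | expected |
| Theorem 2 (classical) | $\rho^{2k}\epsilon^{-1}\,\mathrm{poly}(k,\log(1/\epsilon))$ | every run |

Several ingredients have precedents. Column sampling is Maurey's empirical method (Pisier, 1981), and rejection sampling from a linear combination follows Tang (2019). Theorem 2 uses the second-order accuracy of random mixtures, as in Seddon et al. (2021). Randomized accuracy levels and half-sample differences come from unbiased Monte Carlo (McLeish, 2011; Blanchet and Glynn, 2015). Theorem 3 is a quantitative form of the obstruction to classical Bernoulli factories at an interior zero (Keane and O'Brien, 1994). Such zeros also underlie the quantum advantages of Dale et al. (2015) and Kaniewski et al. (2015).

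**Notation.** Scalar functions act element-wise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\log$ is base 2. For complex vectors, $u\cdot u=\sum_iu_i^2$ has no conjugation. We write $x(z)$ for the 16 entries at pixel $z$, and $x|_S$ for the restriction to a set of pixels. Set

$$L=f'(0)=\frac8{5\sqrt\pi},\qquad \rho=\frac{1+L}{1-L},\qquad\bar\rho=(1+1/k)\rho .$$

Since $\|Wu\|\le\|u\|_1$, we have $0.02\le\|v\|\le1$.

## 2 Classical Matrix-Vector Arithmetic

### 2.1 Error Conventions and Random Encodings

Let $\zeta=\epsilon/C$ for Theorem 1 and $\zeta=\epsilon$ for Theorem 2. Put $D=\lceil A(k+\log(1/\zeta))\rceil$ for a large absolute constant $A$. The notation $\tilde O$ hides a fixed power of $D$. A quantity is *negligible* if its size is at most $2^{-D}(D\rho^k/\zeta)^{O(1)}$. We choose $A$ so that all negligible quantities below are at most $10^{-9}\zeta$.

We analyse *idealized runs*, in which failures of negligible probability are repaired. An average that lands too far from its target is replaced by the target, and a sampler with negligible error is replaced by an exact one. Each repair is identified where it is used.

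Let $T=(D\rho^k/\zeta)^{O(1)}$ bound the expected idealized time. By a union bound, actual and idealized runs can be coupled to agree except with negligible probability. The actual algorithm returns an arbitrary class if it meets an undefined operation or exceeds $100T/\epsilon$ steps. Its expected time is then at most $2T$, and by Markov's inequality its $\ell_1$ error increases by at most $\epsilon/10$.

To *sample from* a vector $e\ge0$ with $\|e\|_1\le1$ means to return $i$ with probability $e_i$, and nothing otherwise.

**Definition 3 (Random Encoding).** A random encoding of a complex vector $\mu$ is a random pair of vectors $(\xi,e)$ with

$$\mathbb E\xi=\mu,\qquad \|e\|_1\le1,\qquad|\xi_i|^2\le D^2e_i\ \text{ for all } i.$$

It has cost $T$ if time $T$ suffices to create an independent copy, to read $\xi_i$ and $e_i$ in an existing copy, or to sample from its $e$.

### 2.2 Matrix Vector Squared Product

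**Lemma 1 (Encoding the Dense Layer).** Suppose $\|x\|^2\le2$, and time $T$ suffices to read an entry of $x$ or sample from $|x|^2/D$. Then $V(x)$ has a random encoding of cost $O(T)$.

*Proof.* Sample $J$ from $|x|^2/D$ and put

$$\xi=\tau x+(1-\tau)D\frac{x_J^2}{|x_J|^2}w_J,\qquad e_i=\frac12\Big(\frac{|x_i|^2}D+W_{iJ}^2\Big),$$

omitting the terms with $J$ if nothing is returned. Then $\mathbb E\xi=V(x)$. By convexity, $|\xi_i|^2\le\tau|x_i|^2+(1-\tau)D^2W_{iJ}^2\le D^2e_i$. To sample from $e$, toss a fair coin between $|x|^2/D$ and $w_J^2$. ∎

Resolving a squared norm of size $2^{-n}$ takes about $2^n$ copies of $\xi$ and $2^n$ sampled coordinates. Reading each sampled coordinate in every copy would cost $4^n$, which is too much for our application. The next lemma reads most of them in only a few copies.

**Lemma 2 (Squared Norm Estimator, Proof in Appendix A).** Let $1\le n\le D$, let $\Pi$ be a class projector, and suppose $\|\Pi\mu\|^2=O(2^{-n})$. From a random encoding of $\mu$ of cost $T$, we can generate in expected time $\tilde O(T)$ a random variable $Z$ such that

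$$|Z|=\tilde O(1),\qquad\Pr[Z\ne0]=\tilde O(2^{-n}),\qquad\mathbb EZ-\Pi\mu\cdot\Pi\mu\ \text{ is negligible}.$$

### 2.3 Complex Averages

Cancelling bias with imaginary noise goes back to Stefanski (1989). We use the following distribution-free form as a tool and do not count it as a contribution.

**Lemma 3 (Complex Averaging, Proof in Appendix A).** There are $\omega_1,\dots,\omega_D\in\mathbb C$ with $\sum\omega_t=1$ and $\sum|\omega_t|\le8$ that have the following property. Let $U_1,\dots,U_D$ be i.i.d. complex variables with mean $\mu$ and $|U_t-\mu|\le r/16$. Let $h$ be a holomorphic, possibly vector-valued function on $|s-\mu|<r$, bounded by $M$. Then

$$\Big\|\mathbb E\,h\Big(\sum_t\omega_tU_t\Big)-h(\mu)\Big\|\le M2^{-D}.$$

The weights depend only on $D$ and are precomputed.

## 3 Architectural Blocks

Extend a residual block to complex inputs by $F_\ell(x)=R_\ell(x)/\sqrt{R_\ell(x)\cdot R_\ell(x)}$, using the principal square root. For a set $S$ of pixels, let $S^+$ contain all pixels within $\ell_\infty$ distance 2 of $S$.

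**Lemma 4 (Skip Norm Block, Proof in Appendix B).** There is an absolute constant $c\in(0,1)$ such that $F_\ell$ is holomorphic on the complex ball $\|x-x_{\ell-1}\|<c/k$. For $x$ in this ball, write $u=R_\ell(x)$. Then:

1. $\|F_\ell(x)-x_\ell\|\le\bar\rho\|x-x_{\ell-1}\|$.
2. $\|u\|\le2$, and $s\mapsto u/\sqrt s$ is holomorphic and $(1/c)$-Lipschitz on $|s-u\cdot u|\le c/k$.
3. For $s$ in that disc and every $S$, $\|(u/\sqrt s)|_S\|\le\bar\rho\,\|x|_{S^+}\|$.

Property 3 lets us estimate a norm by sampling pixels near samples of the input. Combining these estimates by Lemma 3 gives the following.

**Lemma 5 (Sequence of $k$ Residual Blocks, Proof in Appendix B).** Let $0<\eta\le1/4$. In time $\tilde O(\rho^{2k}/\eta^2)$ we can draw an implicit complex vector $\hat x$ such that:

1. $\|\hat x-x_k\|\le\eta$ and $\|V(\hat x)-v\|\le2\eta$.
2. $\mathbb Eh(\hat x)-h(x_k)$ is negligible whenever $h$ is holomorphic and bounded by $O(1)$ on the unit ball about $x_k$.
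3. Time $\tilde O(\rho^{2k})$ suffices to read an entry of $\hat x$ or sample from $|\hat x|^2/D$.

The bias is negligible even for constant $\eta$. This is not yet enough to sample, because an unbiased estimate of a small class weight may be negative. A weight near $2^{-n}$ needs work of order $2^n$ to keep its estimate positive. However, that work is only needed with probability $2^{-n}$.

**Lemma 6 (Output Block).** Let $\Pi$ be a class projector and $p=\|\Pi v\|^2$. In expected time $\tilde O(\rho^{2k})$ we can toss a coin whose probability of heads is within $10^{-6}\zeta$ of $p/2$.

*Proof.* Let $n_*=\lceil\log(10^6/\zeta)\rceil$. We first build an estimator for each level $0\le n\le n_*$, assuming $p\le2^{-n}$.

Draw $\hat x$ from Lemma 5 with $\eta=2^{-n/2}/200$, and set $\mu=V(\hat x)$. Then $\|\Pi\mu\|^2=O(2^{-n})$ and

$$|\Pi\mu\cdot\Pi\mu-p|\le2\eta(2\sqrt p+2\eta)\le0.021\cdot2^{-n}.$$

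Apply Lemma 1, and then Lemma 2 with parameter $n+1$. Let $Y$ be the real part of the average of $\tilde O(2^n)$ copies of $Z$, independent given $\hat x$. Since $|Z|=\tilde O(1)$ and $\mathbb E[|Z|^2\mid\hat x]=\tilde O(2^{-n})$, Bernstein's inequality gives

$$|Y-p|\le2^{-n}/16\tag{1}$$

except with negligible probability. In the idealized run, set $Y=p$ if (1) fails. Lemma 5, with $h(x)=\Pi V(x)\cdot\Pi V(x)$, shows that $\mathbb EY-p$ is negligible. Generating $Y$ takes expected time $\tilde O(2^n\rho^{2k})$.

Now start at $n=0$, where $p\le1$, and draw $Y$.

- If $Y\ge2^{-n}/4$, say that level $n$ *fires*. Draw an independent copy $Y'$, using a fresh $\hat x$. Return heads with probability $2^{n-1}Y'$, and tails otherwise.
- If the level does not fire, toss a fair coin to decide between returning tails and repeating at level $n+1$. After level $n_*$, return tails.

If a level does not fire, (1) gives $p<2^{-n-1}$, so the assumption holds at the next level. If it fires, then $p\ge\frac3{16}2^{-n}$, so $2^{n-1}Y'\in[\frac1{16},\frac{17}{32}]$ is a valid probability.

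Let $\Lambda$ be the level that would fire first if the fair coins always said to continue. Then

$$\Pr[\text{heads}]=\sum_{n\le n_*}\Pr[\Lambda=n]\,2^{-n}\,2^{n-1}\,\mathbb EY'_n=\frac p2\Pr[\Lambda\le n_*]+\text{negligible}.$$

Either $\Pr[\Lambda\le n_*]=1$ or $p<2^{-n_*-1}$, which proves the accuracy claim. Level $n$ is reached with probability at most $2^{-n}$, so the expected time is $\sum_{n\le n_*}2^{-n}\tilde O(2^n\rho^{2k})=\tilde O(\rho^{2k})$. ∎

## 4 Architectures

**Theorem 1 (Inference in Expected Time).** For every network and input in Definition 1, a classical algorithm samples from $y$ with $\ell_1$ error at most $\epsilon$ in expected time

$$C\rho^{2k}\,\mathrm{poly}(k,\log(C/\epsilon)).$$

The degree of the polynomial is an absolute constant.

*Proof.* Choose a uniformly random class and toss its coin from Lemma 6. Output the class on heads, and otherwise repeat. The vector of heads probabilities is within $10^{-6}\epsilon$ in $\ell_1$ of $\frac12\|v\|^2y$, whose $\ell_1$ norm is at least $2\cdot10^{-4}$. Hence $O(C)$ rounds suffice in expectation, and the idealized error is at most $\epsilon/100$. Section 2.1 completes the proof. ∎

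**Theorem 2 (Inference with a Deadline).** For any number of classes, a classical algorithm samples from $y$ with $\ell_1$ error at most $\epsilon$ and always halts within time $\rho^{2k}\epsilon^{-1}\mathrm{poly}(k,\log(1/\epsilon))$.

*Proof.* Let $\eta^2$ be a small constant multiple of $\epsilon$. Draw $\hat x$ from Lemma 5. Let $(\bar\xi,\bar e)$ be the average of $\lceil D^2/\eta^2\rceil$ copies of the encoding from Lemma 1. Then $\mathbb E\bar\xi-v$ is negligible and $\mathbb E\|\bar\xi-v\|^2\le5\eta^2$.

Let $P(u)=|u|^2/\|u\|^2$, with $P(0)$ an arbitrary distribution. As a real map from $\ell_2$ to $\ell_1$, $P$ has its first two derivatives bounded by absolute constants on $\|u-v\|\le0.01$. Since $\|P\|_1=1$ everywhere, for all $u$ we have

$$\|P(u)-P(v)-P'(v)(u-v)\|_1=O(\|u-v\|^2).$$

Thus $\|\mathbb EP(\bar\xi)-P(v)\|_1$ is $O(\eta^2)$ plus a negligible term.

To sample from $P(\bar\xi)$, sample $i$ from $\bar e$ and accept with probability $|\bar\xi_i|^2/(D^2\bar e_i)\le1$. A round succeeds with probability $\|\bar\xi\|^2/D^2$. Outside an event of probability $O(\eta^2)$ we have $\|\bar\xi\|\ge0.01$, and then $10^4D^3$ rounds all fail with negligible probability. Stop after that many rounds, returning the class of the accepted coordinate if there is one. ∎

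The next two results show which costs cannot be removed.

**Theorem 3 (Depth and Deadlines, Proof in Appendix C).** There is an absolute $\epsilon_0>0$ such that the following holds for $k\ge3$, $\epsilon\le\epsilon_0$ and $N\ge k\rho^{2k}/\epsilon$. For some network with $C=16$ and $W=0$, every classical algorithm for Definition 2 makes $\Omega(\rho^{2k}/\epsilon)$ accesses on some run. If $\epsilon\le\epsilon_0/3$, it also makes $\Omega(\rho^{2k})$ accesses in expectation on some input.

**Theorem 4 (Number of Classes, Proof in Appendix C).** Let $C$ be a sufficiently large power of two, $N\ge C^4$ a power of four, and $\epsilon\le2^{-3\log^2C}$. Every classical algorithm for Definition 2 makes $\Omega(C)$ accesses in expectation on some instance.

The hard inputs of Theorem 3 differ only in their signs. That bound therefore holds even if the algorithm can read all partial sums of squares in the data structure. Theorem 4 is proved only for the accesses in Definition 2.

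### 4.1 Key Results in the Three Data-Access Regimes

**Regime 1: Input and Weights in QRAM.** For fixed $k$ and $C$, Theorem 1 gives expected time $\mathrm{polylog}(1/\epsilon)$. Two exponential separations remain. With $k=3$ and $N=\Theta(1/\epsilon)$, a classical algorithm needs $\Omega(N)$ accesses in the worst case. With fixed $k$, $N=C^4$ and $\epsilon=2^{-3\log^2C}$, it needs $\Omega(N^{1/4})$ in expectation. The quantum algorithm takes time $\mathrm{polylog}\,N$ in both cases. By Theorem 2, no such separation exists at fixed depth when $\epsilon\ge1/\mathrm{polylog}\,N$.

**Regime 2: Weights in QRAM.** Here the residual blocks act on a tensor product of $d=O(1)$ unit vectors of dimension $O(N)$, each computed classically in time $\tilde O(N)$. Build a sampling table for each factor. An entry of the product then takes $d$ reads, and a sample takes $d$ independent samples. Theorem 1 gives expected time $\tilde O(N+C\rho^{2k})$. For fixed $k$ and $C\le N$, this matches the quantum cost up to logarithms. The quartic speedup over exact evaluation thus disappears against classical samplers.

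**Regime 3: No QRAM.** This is Regime 2 with $W=0$. The same bound removes the quadratic speedup, and increasing the constant $d$ does not restore it.

## 5 Conclusion

For a fixed number of classes, neither the dense layer nor high precision prevents fast classical sampling from these networks. In that setting the quantum algorithm's exponential advantage lies in finishing quickly on every run. A classical sampler must occasionally run much longer, even when the dense layer is absent.

## 6 Future Work

Our lower bounds establish the factors $C$ and $\rho^{2k}$ separately. We do not know the joint dependence of the expected time on $C$, $k$ and $\epsilon$, or whether a richer data structure for $W$ can remove the factor $C$. Networks that interleave several dense layers with the convolutions are a natural next case.

# Technical Appendices

## A Classical Matrix-Vector Arithmetic

**Proof of Lemma 2.** Let $(\xi_t,e_t)$, $1\le t\le2^n$, be independent copies of the encoding, created only when needed. For $0\le j\le n$, define

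$$m_j=2^{-j}\sum_{t\le2^j}\xi_t,\qquad d_j=m_j-m_{j-1},\qquad g_j=4^{-j}\sum_{t\le2^j}e_t,$$

with $m_{-1}=0$. The number $\theta_i=m_n(i)^2-d_n(i)^2$ is the product of the means of the two halves of the sample. Hence $\mathbb E\theta_i=\mu_i^2$.

*Good coordinates.* Let $\kappa=4D^3$. Call $i$ *good* if $|d_j(i)|^2\le\kappa g_j(i)$ for all $j\le n$. This always holds for $j=0$.

For $j\ge1$, pair copy $t$ with copy $t+2^{j-1}$ for each $t\le2^{j-1}$. Condition on the unordered pairs and on all later copies. Then $d_j(i)$ is a Rademacher sum whose coefficients have squared moduli totalling at most $2D^2g_j(i)$. By Hoeffding's inequality for its real and imaginary parts, the condition at $j$ fails with probability at most $4e^{-D}$.

Also $|\theta_i|\le D^22^{-n}\sum_te_t(i)$. This bound is fixed by the conditioning, and its sum over $i$ is at most $D^2$. Therefore

$$\mathbb E\sum_{i\text{ bad}}|\theta_i|\le4nD^2e^{-D}.\tag{2}$$

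*The estimator.* In the following steps, stopping means returning $Z=0$.

1. Choose $j$ uniformly from $\{0,\dots,n\}$. Stop with probability $1-2^{-j}$.
2. Choose $t\le2^j$ uniformly and sample $i$ from $e_t$. Stop unless a coordinate of the class is returned.
3. Draw $U$ uniformly from $[0,g_j(i)]$. For $l=j+1,\dots,n$ in order, compute $m_l(i)$ and stop if $|m_l(i)|^2<U$.
4. Return $Z=\theta_i/\pi_i$ if $i$ is good, and $0$ otherwise, where

$$\pi_i=\frac1{n+1}\sum_{j=0}^n\min\big\{g_j(i),|m_{j+1}(i)|^2,\dots,|m_n(i)|^2\big\}.$$

Given $j$ and all the copies, steps 1 and 2 propose $i$ with probability $g_j(i)$. Thus, given all the copies, $\pi_i$ is exactly the probability that a class coordinate $i$ reaches step 4.

*Size and bias.* Let $i$ be good. Since $m_n=\sum_jd_j$, there is a largest $j$ with $|d_j(i)|\ge|m_n(i)|/(2n+2)$. For this $j$,

$$g_j(i)\ge\frac{|m_n(i)|^2}{4\kappa(n+1)^2},\qquad|m_l(i)|\ge\frac{|m_n(i)|}2\quad\text{for }l>j.$$

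Hence $\pi_i\ge|m_n(i)|^2/(4\kappa(n+1)^3)$. The term $j=n$ also gives $\pi_i\ge|d_n(i)|^2/(\kappa(n+1))$. Together these yield

$$|\theta_i|\le5\kappa(n+1)^3\pi_i .$$

So $|Z|=O(D^6)$, and every good class coordinate with $\theta_i\neq0$ can be sampled. Consequently $\mathbb EZ$ is the expected sum of $\theta_i$ over good class coordinates. The bias is negligible by (2).

*Time and sparsity.* The probability of passing test $l$ in step 3 is at most

$$\mathbb E\|\Pi m_l\|^2\le\|\Pi\mu\|^2+D^22^{-l}=O(D^22^{-l}).$$

The work that follows, up to the next test or the output, is $O(2^lT)$. Likewise, step 1 is passed with probability $2^{-j}$ and is followed by $O(2^jT)$ work. Summing gives expected time $O(nD^2T)$. Reaching step 4 requires passing test $n$, or passing step 1 with $j=n$. This has probability $O(D^22^{-n})$. ∎

**Proof of Lemma 3.** Define the weights by

$$\prod_{t=1}^D(1+\omega_tz)=\sum_{j=0}^D\frac{z^j}{j!}.$$

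For $|z|\le D/8$, the right side differs from $e^z$ by at most $\sum_{j>D}(e/8)^j<e^{-D/8}\le|e^z|$. It therefore has no zero there, and $|\omega_t|\le8/D$. Taking logarithms and comparing coefficients gives $\sum_t\omega_t=1$ and $\sum_t\omega_t^j=0$ for $2\le j\le D$.

Let $E=\sum_t\omega_t(U_t-\mu)$, so that $|E|\le r/2$. Near $z=0$, write $\ln\mathbb Ee^{z(U_1-\mu)}=\sum_{j\ge2}b_jz^j$. By independence,

$$\ln\mathbb Ee^{zE}=\sum_{j\ge2}b_jz^j\sum_t\omega_t^j=O(z^{D+1}).$$

Thus $\mathbb EE^j=0$ for $1\le j\le D$. The $j$th Taylor coefficient of $h$ at $\mu$ has norm at most $Mr^{-j}$, so the remaining terms contribute at most $\sum_{j>D}M2^{-j}=M2^{-D}$. ∎

## B Architectural Blocks

**Proof of Lemma 4.** For complex $t$, we have $|f'(t)|\le Le^{(\operatorname{Im}t)^2}$, and hence $|f(t)|\le L|t|e^{(\operatorname{Im}t)^2}$. Every entry of $K_\ell x$ has imaginary part at most $\|x-x_{\ell-1}\|$ in modulus. So $R_\ell$ is 2-Lipschitz on a ball of small absolute radius about $x_{\ell-1}$.

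Let $\nu=\|R_\ell(x_{\ell-1})\|\in[1-L,1+L]$. On a sufficiently small such ball, $\|u\|\le2$ and $|u\cdot u-\nu^2|\le8\|x-x_{\ell-1}\|$. Thus $\operatorname{Re}(u\cdot u)$ stays above a positive absolute constant. This makes $F_\ell$ holomorphic and uniformly bounded, and proves property 2 for small $c$.

At the real centre, $F_\ell'=(I-x_\ell x_\ell^T)R_\ell'/\nu$ has norm at most $\rho$. Cauchy's estimates bound $F_\ell''$ by an absolute constant on the ball of half the radius. Hence $\|F_\ell'(x)\|\le\rho+O(c/k)\le\bar\rho$, which proves property 1.

Finally, $(K_\ell x)|_S$ depends only on $x|_{S^+}$. Therefore $\|u|_S\|\le(1+Le^{c^2/k^2})\|x|_{S^+}\|$. Since $|s|\ge(1-L)^2-9c/k$, property 3 follows for small $c$. ∎

**Proof of Lemma 5.** Let $B(z)$ be the square of radius $2k$ about pixel $z$. Put $b=(4k+1)^2$ and $q(z)=\|x_0|_{B(z)}\|^2/b$. To sample from $q$, sample a pixel from $x_0$ and add a uniform offset, returning nothing if the result leaves the image.

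We set $\hat x_0=x_0$ and $\hat x_\ell=R_\ell(\hat x_{\ell-1})/\sqrt{s_\ell}$, storing only the scalars $s_\ell$. Any entry of these vectors, and any $q(z)$, can be computed from the surrounding input pixels in time $O(k^3)$.

Put $r_\ell=(c/k)\bar\rho^{\,\ell-k}$. We choose the scalars so that

$$\|\hat x_\ell-x_\ell\|\le\frac\ell k\,\eta r_\ell,\qquad\|\hat x_\ell(z)\|^2\le b\bar\rho^{\,2\ell}q(z).\tag{3}$$

*Choosing the scalars.* Condition on the earlier layers. Let $u=R_\ell(\hat x_{\ell-1})$ and $\mu=u\cdot u$. Sample $z$ from $q$ and form $u(z)\cdot u(z)/q(z)$, or $0$ if nothing is returned. Iterating Lemma 4(3) gives $\|u(z)\|^2\le4b\bar\rho^{\,2\ell}q(z)$. The variable thus has mean $\mu$, modulus at most $4b\bar\rho^{\,2\ell}$, and expected modulus at most 4.

Let $\sigma=c\eta r_\ell/(100k)$. By Bernstein's inequality, an average of

$$O(Db\bar\rho^{\,2\ell}/\sigma^2)=O(Dk^6\rho^{2k}/\eta^2)$$

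copies is within $\sigma$ of $\mu$ except with probability $2^{-D}$. In the idealized run, replace a failed average by $\mu$. This shifts its mean to some $\mu'$, where $|\mu'-\mu|$ is negligible and at most $\sigma$.

Take $D$ independent such averages $U_t$ and set $s_\ell=\sum_t\omega_tU_t$. Then $|s_\ell-\mu|\le8\sigma$, so Lemma 4 gives

$$\|\hat x_\ell-x_\ell\|\le\frac{8\sigma}c+\bar\rho\|\hat x_{\ell-1}-x_{\ell-1}\|\le\frac\ell k\,\eta r_\ell .$$

The second part of (3) follows by iterating Lemma 4(3).

Put $\hat x=\hat x_k$. Since $\|\hat x^2-x_k^2\|_1\le\eta(2+\eta)$, we have $\|V(\hat x)-v\|\le2\eta$. This proves property 1.

*Bias.* By Lemma 4(1), $h_\ell=h\circ F_k\circ\dots\circ F_{\ell+1}$ is holomorphic and bounded by $O(1)$ on the ball of radius $r_\ell$ about $x_\ell$. By (3) and Lemma 4(2), the same is true of $H(s)=h_\ell(u/\sqrt s)$ on $|s-\mu|<cr_\ell/2$.

Apply Lemma 3 about $\mu'$ with radius $cr_\ell/4$. This is allowed because $|U_t-\mu'|\le2\sigma\le cr_\ell/64$. It gives $\|\mathbb EH(s_\ell)-H(\mu')\|=O(2^{-D})$. Cauchy's estimate gives $\|H(\mu')-H(\mu)\|=O(|\mu'-\mu|/r_\ell)$, which is negligible. Since $H(\mu)=h_{\ell-1}(\hat x_{\ell-1})$,

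$$\mathbb E[h_\ell(\hat x_\ell)\mid s_1,\dots,s_{\ell-1}]=h_{\ell-1}(\hat x_{\ell-1})+\text{negligible}.$$

Telescoping proves property 2, because $h_0(x_0)=h(x_k)$.

*Sampling.* Let $Q=\lceil b\bar\rho^{\,2k}\rceil$. In one trial, sample $z$ from $q$ and return a coordinate $i$ at $z$ with probability $|\hat x_i|^2/(Qq(z))$. This is valid by (3). Run $Q$ trials, choose $t$ uniformly from $\{1,\dots,D\}$, and output the $t$th returned coordinate if it exists.

The expected number of trials returning $i$ is $|\hat x_i|^2$, so $i$ is output with probability at most $|\hat x_i|^2/D$. If $S$ counts the successful trials, the total deficit is

$$\frac{\mathbb E(S-D)_+}D\le\sum_{j>D}\frac{2^j}{j!},$$

which is negligible. The idealized run uses the exact sampler. ∎

## C Lower Bounds

**Proof of Theorem 3.** We build a class whose probability has a double zero as a function of a hidden count.

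*The last two layers.* For $a\in(0,1/2)$, define

$$\nu(a)=\sqrt{1+f(a)^2},\qquad\Gamma(a)=\frac{\nu(a)}a\,f^{-1}\!\Big(\frac{f(a)}{\nu(a)}\Big).$$

Strict concavity of $f$ on $[0,\infty)$ gives $0<\Gamma<1$, while $\Gamma(a)\to1$ as $a\to0$. So $\Gamma'(a_0)\ne0$ for some $a_0\in(0,1/2)$. Fix this $a_0$ and put $\gamma=\Gamma(a_0)$. Then

$$\varphi(a)=\frac{f(a)}{\nu(a)}-f\Big(\frac{\gamma a}{\nu(a)}\Big)=f\Big(\frac{\Gamma(a)a}{\nu(a)}\Big)-f\Big(\frac{\gamma a}{\nu(a)}\Big)$$

has a simple zero at $a_0$.

Let $K_{k-1}$ copy the first blue channel into the first zero channel and output zero elsewhere. Let $K_k=-\gamma K_{k-1}$. Suppose that in $x_{k-2}$ this zero channel is empty and this blue channel has a single nonzero entry $a$. The zero channel is one of the 16 classes, and its output probability is $\Theta(\varphi(a)^2)$.

*The first layers.* Let $j=k-2$. Let $K_1,\dots,K_j$ swap red and green within each of the four copies, and vanish on the other channels. For a small absolute constant $\beta>0$, put

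$$s=\lfloor\sqrt{\beta/\epsilon}\rfloor,\quad\delta=1/s,\quad G=\lceil\rho^{2j}\rceil,\quad\Delta=4ks,\quad h_r=4ks^2+r\Delta,\quad n=Gh_0,$$

for $r=0,1,2$. Then $n<N$.

Take $n$ fixed pixels. For $h\in\{h_0,h_1,h_2\}$, let $h$ of them be *positive*, with red and green values $(1,1)$. Let the others have values $(1,-1)$. One further pixel has blue value $\lambda\sqrt{2n}(1-L)^j$, and all remaining entries are zero. Normalize to obtain $X$. Only the signs are unknown, so each access reveals at most one hidden sign.

Throughout the first $j$ layers, every red or green entry has square at most $1/h_0$. Also $f$ is odd, with $f(t)=Lt(1+O(t^2))$. Before normalization, each layer therefore multiplies positive pixels by $(1+L)(1+O(1/h_0))$, the other signed pixels by $(1-L)(1+O(1/h_0))$, and blue by 1.

Since $j/h_0\le\delta^2$, the blue entry of $x_j$ when $h=h_r$ is

$$\frac\lambda{2\sqrt{\lambda^2+1+\vartheta(1+r\delta)}}+O(\delta^2),\qquad\vartheta=\frac{\rho^{2j}-1}G\in[\tfrac12,1].$$

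Choose $\lambda=\Theta(1)$ so that the main term equals $a_0$ at $r=0$. The distinguished class then has probability $O(\delta^4)$ for $h_0$, and $\Theta(\delta^2)$ for $h_1$ and $h_2$.

*Three-point inequality.* Suppose an algorithm always reads at most $T=\lfloor Gs^2/20\rfloor$ signs. Pad its runs so that it reads exactly $T$ distinct signs, and place the $h$ positive pixels uniformly at random.

The probability that it sees exactly $t$ positive pixels and outputs the distinguished class is $c_t(h)_t(n-h)_{T-t}$. Here $(h)_t$ is a falling factorial, and $c_t\ge0$ does not depend on $h$. Let $P(h)$ be the sum of these terms over $t<s^2$. The omitted terms total at most $\binom T{s^2}(h/n)^{s^2}\le2^{-s^2}$.

For $t<s^2$ and large $s$,

$$\frac{(h_1)_t^2}{(h_0)_t(h_2)_t}=\prod_{i<t}\Big(1-\frac{\Delta^2}{(h_1-i)^2}\Big)^{-1}\le(1-4\delta^2)^{-s^2}=O(1).$$

The corresponding ratio for $(n-h)_{T-t}$ is at most $(1-4\Delta^2/n^2)^{-T}=O(1)$. By Cauchy–Schwarz,

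$$P(h_1)^2=O\big(P(h_0)P(h_2)\big).$$

Since $\epsilon\le\beta\delta^2$, correctness makes the left side $\Omega(\delta^4)$ and the right side $O((\beta+\delta^2)\delta^4)$. This is a contradiction once $\beta$, and then $\epsilon_0$, are small enough. More than $T=\Omega(\rho^{2k}/\epsilon)$ accesses are therefore needed.

Finally, suppose an algorithm has error at most $\epsilon_0/3$ and expected cost at most $T'$ on every input. Stopping it after $3T'/\epsilon_0$ accesses leaves error at most $\epsilon_0$. The network above does not depend on $\epsilon$, so the worst-case bound gives $T'=\Omega(\rho^{2k})$. ∎

**Proof of Theorem 4.** Set every $K_\ell=0$, so that $x_k=x_0$. Let $b=C/16$. The classes divide each channel into $b$ strips of at least $b^3$ pixels.

*A random instance.* In each strip, fix $b^2$ disjoint groups of $b$ pixels and *mark* one uniformly random pixel in each group. In $X$, give marked pixels the red value $\alpha=(2b^3)^{-1/2}$. Give $b$ fixed pixels the green value $(2b)^{-1/2}$. Set all other entries, and $W$, to zero. The red classes then have total probability $1/2$.

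Suppose an algorithm has expected cost at most $b/10^4$ on every instance. With probability at least $0.99$, it halts within $b/100$ accesses. During those accesses, each one reveals a new mark in a given strip with conditional probability at most $2/b$. With $t=\log b$, the probability that some strip has $t$ marks revealed is thus at most $b\,50^{-t}\le0.01$.

Call a run *short* if it halts within $b/100$ accesses, outputs a red class $c$, and reveals a set $E$ of fewer than $t$ marks in the strip of $c$. Runs are short with probability at least $0.4$. Fix an instance $I$ for which this holds.

*Removing the output class.* Fix $(c,E)$. Choose uniformly one of the $b$ nonzero coordinates $j$ in the first green channel, and a uniform pixel $z$. Modify $I$ as follows:

- Erase the marks of the strip outside $E$, and move their squared mass to the blue entry at $z$.
- For each coordinate $i$ of class $c$ at a pixel of $E$, set $W_{ij}=-4b\alpha\tau/(1-\tau)$.

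The new instance is valid, since $\|W\|^2\le9t/b\le1$. At the coordinates just listed,

$$v_i=\frac{\tau\alpha}2+\frac{(1-\tau)W_{ij}}{8b}=0.$$

All other coordinates of class $c$ vanish too. The algorithm therefore outputs $c$ on the new instance with probability at most $\epsilon$.

A short transcript with outcome $(c,E)$ has the same probability on both instances unless it accesses column $j$ or a blue entry at $z$. It avoids both for at least half the choices of $(j,z)$. Hence $\Pr_I[\text{short with outcome }(c,E)]\le2\epsilon$.

There are at most $Cb^{2t}$ possible outcomes, so $0.4\le2\epsilon C\,2^{2\log^2C}$. For large $C$, this contradicts $\epsilon\le2^{-3\log^2C}$. ∎
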